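# Private Stationary Points of Every Order with Sublinear Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed accuracy, a differentially private algorithm can find an unconstrained second-order stationary point with about $\sqrt d$ samples, while global non-convex minimization takes about $d$. We ask whether escaping a saddle point becomes as expensive as global minimization once the saddle is degenerate or lies against a constraint.

For algorithms that add Gaussian noise to gradients, gradient differences or other linear statistics, it does. They need $\Theta(d^{p/2})$ samples to reach constrained stationarity of order $p$, hence $\Theta(d)$ at second order. For general private algorithms, it does not. For every fixed $p$, every constraint set, every $\varepsilon\le1$ and polynomially small $\delta$, we show that $d^{1-\Omega(1)}/\varepsilon$ samples suffice, for both the empirical and the population risk. The main step is a multiscale exponential mechanism that globally minimizes polynomial losses of bounded degree with a sublinear number of samples.

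## 1 Introduction

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) [DMNS06] if
$$\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$$
for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. Given $\mathcal D=(z_1,\dots,z_n)$ drawn i.i.d. from $\mathcal P$, we want to optimize the empirical risk $F_{\mathcal D}=\frac1n\sum_i f(\cdot;z_i)$ or the population risk $F_{\mathcal P}=\mathbb E f(\cdot;z)$ over a set $\mathcal K\subseteq\mathbb R^d$.

Ganesh, Liu, Oh and Thakurta [GLOT23] study two goals for non-convex losses. Using noisy oracles for gradients and gradient differences, they find a second-order stationary point (SOSP) with $\tilde O(\sqrt d/\varepsilon)$ samples at fixed accuracy. Using the exponential mechanism [MT07], they minimize the risk globally over $\mathcal K$ with $\tilde O(d/\varepsilon)$ samples, which is nearly optimal.

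The constraint set enters only their second result. Moreover, an SOSP can still be a saddle that a third derivative would expose. For constrained or degenerate saddles, we know of no bound better than the one for global minimization. This raises the following question.

> *Does privately escaping a constrained or degenerate saddle point require $\Omega(d)$ samples?*

We show that the answer is yes for noisy-oracle algorithms and no in general.

| Goal | Gaussian oracles | Any algorithm, before | Any algorithm, now | Lower bound |
|---|---|---|---|---|
| Order 2, $\mathcal K=\mathbb R^d$ | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| Order 2, any $\mathcal K$ | $\boldsymbol{\Theta(d)}$ | $d$ | $\boldsymbol{d^{1-c}}$ | $\sqrt d$ |
| Order $p\ge3$, any $\mathcal K$ | $\boldsymbol{\Theta(d^{p/2})}$ | $d$ | $\boldsymbol{d^{1-c}}$ | $\sqrt d$ |
| Local minimum, below the Taylor remainder | – | $d$ | $d$ | $\boldsymbol d$ |

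*Table 1: Sample complexity at fixed accuracy, with $\varepsilon=1$ and $\delta=1/\mathrm{poly}(d)$, omitting logarithms. Bold entries are proved here. Earlier upper bounds follow from [GLOT23], and the $\sqrt d$ lower bounds from [BST14, ABG+22].*

### 1.1 Main results

**Finding stationary points.** We use the optimality measure of Cartis, Gould and Toint [CGT18]. Let $\mathcal T_xF(s)=\sum_{k=1}^p\frac1{k!}\nabla^kF(x)[s,\dots,s]$.

**Definition 1.1.** For $r\in(0,1]$, a point $x\in\mathcal K$ is *$(r,p)$-stationary* for $F$ if
$$\phi_F(x):=\max\{-\mathcal T_xF(s):\ \|s\|\le r,\ x+s\in\mathcal K\}\le r^{p+1}.$$

This extends the usual notion. Take $p=2$ and $\mathcal K=\mathbb R^d$, with unit smoothness constants. An $\alpha$-SOSP is a point with $\|\nabla F\|\le\alpha$ and $\nabla^2F\succeq-\sqrt\alpha I$. Every $(r^2/2)$-SOSP is $(r,2)$-stationary, and every $(r,2)$-stationary point is a $4r^{3/2}$-SOSP.

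For $\delta\ge d^{-\ell}$, Theorem 3.3 finds an $(r,p)$-stationary point with $O(d^{1-c}/\varepsilon)$ samples, where $c=\Omega(1/(p\log(p\ell)))$. Theorem 3.5 shows that Gaussian-oracle algorithms need $\Theta(d^{p/2}/\varepsilon)$ samples, even with unlimited computation and arbitrarily many queries.

The tolerance $r^{p+1}$ is where sublinear complexity ends. An $(r,p)$-stationary point minimizes $F$ within distance $r$ up to error $\frac76r^{p+1}$. Replacing $\frac76$ by a small enough constant requires $\Omega(d/\varepsilon)$ samples (Theorem 3.6).

**Minimizing excess risk.** For polynomial losses of degree $p$ on any compact subset of the unit ball, Theorem 4.1 gives excess population risk
$$\tilde O\Big(\frac{d^{1-c}}{n\varepsilon}+\sqrt{\frac{d^{1-1/p}}n}\Big).$$
The rate for general Lipschitz losses is $\tilde\Theta\big(d/(n\varepsilon)+\sqrt{d/n}\big)$ [GLOT23].

Our exponent $c$ is small: about $10^{-3}$ for $p=2$ and $\delta=d^{-2}$. We settle whether linear dependence on $d$ is necessary, but we do not determine the optimal exponent. The mechanism takes exponential time.

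### 1.2 Our techniques

**The mechanism.** The exponential mechanism minimizes expected loss plus a multiple of relative entropy, over distributions on a net. The entropy can be as large as $d$, so its coefficient must be about $1/d$. One record can then change log-probabilities by $d/n$.

A polynomial of degree $p$ can be estimated at $x$ from a noisy copy of $x$ that carries only $d^{1-1/p}$ nats. The relative entropy of such a copy is small, so we can afford a larger coefficient for it. We penalize the relative entropies of noisy copies at many noise levels at once.

**Privacy.** Differentiating the optimality condition with respect to the data gives a linear equation for the derivative of the log-density. Convexity controls the solution in $L_2$, but this does not give a useful $\delta$. We need a bound in $L_q$ for large $q$, under a distribution about which we know nothing.

We realize the noisy copies as one Gaussian filtration and expand the solution in martingale differences. Distant levels barely interact, by hypercontractivity. Adjacent levels do interact, so we let the coefficients vary slowly. The equation is then diagonally dominant in $L_q$.

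**The oracle lower bound.** We hide a weak rank-one spike in a Gaussian tensor. The spike lies along a vertex of a polytope with exponentially many vertices. On the polytope the spike dominates, so every stationary point reveals it. To locate it, linear queries must learn a constant fraction of the whole tensor.

### 1.3 Further related work

Later work improves the rates for unconstrained private SOSPs [LUW24, LT24]. Wang, Chen and Xu [WCX19] also treat a constrained notion, using Gaussian perturbation. Without privacy, constrained and degenerate saddles are studied in [MOJ18, AG16, CGT18], and checking local optimality under constraints is NP-hard [MK87].

Several of our ingredients have precedents.

- Asadi and Abbe [AA19] use multilevel entropic regularization for generalization, with deterministic coarse-graining.
- The scale $d^{1-1/p}$ appears in Gaussian smoothing bounds for random tensors [Ade25]; see also [BGJ+24].
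- Our filtration is that of stochastic localization [Eld13].
- The inversion argument is in the spirit of Littlewood–Paley proofs that fractional integrals of small order are invertible [GSV96].
- Theorem 3.5 draws on truncated change-of-measure arguments for matrix–vector queries [SER18].
- Theorem 3.6 is a smooth version of the reduction from private selection [BU17, GTU23].

## 2 Preliminary

Let $\mathbb B$ be the Euclidean unit ball. For a $k$-tensor $A$ on $\mathbb R^d$, let $\|A\|=\sup_{v_i\in\mathbb B}|A[v_1,\dots,v_k]|$. Every fiber of $A$ has length at most $\|A\|$, so $\|A\|_F^2\le d^{k-1}\|A\|^2$. If $G$ has i.i.d. standard Gaussian entries, then $\mathbb E\|G\|\le k\sqrt d$ by the Sudakov–Fernique inequality, and $\operatorname{Var}\|G\|\le1$.

Throughout, $p\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Logarithms are natural.

**Fact 2.1** (see [Jan97]). Let $Z,Z'$ be independent standard Gaussian vectors, let $q\ge2$, and put $U_\varrho v(z)=\mathbb E\,v(\varrho z+\sqrt{1-\varrho^2}Z')$.

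1. The operator $U_\varrho$ is self-adjoint, $U_\varrho U_{\varrho'}=U_{\varrho\varrho'}$, and $\|U_{1/\sqrt{q-1}}v\|_q\le\|v\|_2$. If $v$ has mean zero, then $\|U_\varrho v\|_2\le\varrho\|v\|_2$.
2. A polynomial $v$ of degree at most $p$ satisfies $\|v(Z)\|_q\le q^{p/2}\|v(Z)\|_2$.
3. The Hermite tensors $H_k(Z)=\mathbb E_{Z'}(Z+\mathrm iZ')^{\otimes k}$ are orthogonal for different $k$. For symmetric $A$, $\mathbb E\langle A,H_k(Z)\rangle^2=k!\|A\|_F^2$.

**Fact 2.2** ([Ade25, Theorem 1.2], with $\beta=d^{1-1/k}$). For $k$-tensors with $\|A_i\|\le1$ and independent uniform signs $\xi_i$,
$$\mathbb E\Big\|\sum_{i=1}^n\xi_iA_i\Big\|\le C_k\sqrt{n\,d^{1-1/k}}.$$

Proofs of the results below are in the appendices.

## 3 Convergence to stationary points

**Assumption 3.1.** The set $\mathcal K$ is closed and contains $0$. Every loss is *admissible*: it is $C^{p+1}$ on $\mathbb R^d$, with $\|\nabla^kf\|\le1$ for $1\le k\le p+1$. The risk $F$ being optimized satisfies $F(0)-\inf_{\mathcal K}F\le B$, where $B\ge1$.

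For $p=2$, these are the Lipschitz, smoothness and Hessian-Lipschitz conditions of [GLOT23], with unit constants.

### 3.1 Meta framework

A trust-region method reduces stationarity to global minimization of polynomials.

**Algorithm 1 (Local polynomial descent).**

1. Set $x_1=0$ and $T=\lceil12B/r^{p+1}\rceil$.
2. For $s=1,\dots,T$:
   - Let $P_s(v)=r^{-1}\mathcal T_{x_s}F(rv)$ and $\mathcal K_s=\{v\in\mathbb B:x_s+rv\in\mathcal K\}$.
   - Obtain an approximate minimizer $v_s\in\mathcal K_s$ of $P_s$, and set $x_{s+1}=x_s+rv_s$.
3. Return a uniformly random point among $x_1,\dots,x_T$.

**Lemma 3.2.** If $\mathbb E[P_s(v_s)-\min_{\mathcal K_s}P_s]\le r^p/12$ for all $s$, then the output is $(r,p)$-stationary with probability at least $2/3$.

### 3.2 Stationary points of the empirical and population risks

We solve the subproblems with the mechanism of Section 4.

**Theorem 3.3.** Fix $p\ge2$ and $\ell\ge1$, and let
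$$c_*=\frac1{66\,p\log(800p\ell)}.$$
There is $C=C(p,\ell,B,r)$ such that the following holds under Assumption 3.1. If $\delta\ge d^{-\ell}$ and $n\ge Cd^{1-c_*}/\varepsilon$, then an $(\varepsilon,\delta)$-DP algorithm returns an $(r,p)$-stationary point of $F_{\mathcal D}$ with probability at least $2/3$. The same holds for $F_{\mathcal P}$.

### 3.3 Lower bounds

We first show that perturbing derivatives cannot achieve Theorem 3.3.

**Definition 3.4.** A *Gaussian-oracle algorithm* accesses the data only through a finite sequence of adaptive queries. Query $s$ is a linear map $\mathcal L_s$ from functions to a Euclidean space. Its answer is $\mathcal L_sF_{\mathcal D}+\mathcal N(0,I)$. For every sequence of answers and every admissible $f$, we require
$$\sum_s\|\mathcal L_sf\|^2\le(n\varepsilon)^2.$$

The full-batch oracles of [GLOT23] are rescalings of $f\mapsto\nabla f(x)$ and $f\mapsto\nabla f(x)-\nabla f(y)$. Hessians and higher derivatives are also allowed. The usual calibration for $(\varepsilon,\delta)$-DP imposes a budget that is smaller by a factor of order $\log(1/\delta)$.

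**Theorem 3.5 (Gaussian oracles).** Fix $p\ge2$.

1. Under Assumption 3.1, a Gaussian-oracle algorithm finds an $(r,p)$-stationary point of $F_{\mathcal D}$ with probability at least $2/3$ when $n\ge C(p,B,r)\,d^{p/2}/\varepsilon$.
2. There are $r_p,c_p>0$ such that, for $r\le r_p$ and all large $d$, there is a convex polytope $\mathcal K$ on which every Gaussian-oracle algorithm with this guarantee needs $n\ge c_pd^{p/2}/\varepsilon$.

Next, no private algorithm can get far below the Taylor remainder with $o(d)$ samples.

**Theorem 3.6 (Local minima).** There is $a_p>0$ with the following property. Let $\mathcal K=\frac r2\mathbb B$ and $\delta\le\varepsilon/100$. Suppose an $(\varepsilon,\delta)$-DP algorithm, on every dataset of admissible losses, returns with probability at least $2/3$ a point $x\in\mathcal K$ such that
$$F_{\mathcal D}(x)\le\min_{y\in\mathcal K,\ \|y-x\|\le r}F_{\mathcal D}(y)+a_pr^{p+1}.$$
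Then $n>d/(2\varepsilon)$.

## 4 Bounding the excess risk

In this section, $\mathcal K\subseteq\mathbb B$ is any nonempty compact set. Each loss is a polynomial of degree at most $p$, with $f(0;z)=0$ and $\|\nabla^kf(0;z)\|\le1$ for $1\le k\le p$.

### 4.1 The multiscale exponential mechanism

Fix $q\ge2$. Define the noise levels
$$b=64q,\qquad t_j=d^{1-1/p}\,b^j,\qquad\gamma_j=\mathcal N(0,I/t_j),$$
and let $J\ge1$ be the least integer with $t_J>d$. Define the coefficients
$$\lambda=\frac{100\,q^{p/2}\delta^{-1/q}}{n\varepsilon},\qquad\Lambda_j=\lambda\cdot1.1^{-j}.$$

**Algorithm 2 (Multiscale exponential mechanism).**

1. Let $\eta=1/\lceil n\varepsilon\rceil$. Choose an $\eta$-net $S\subseteq\mathcal K$ with $|S|\le(3/\eta)^d$.
2. For a distribution $\nu$ on $S$, define
$$R(\nu)=\sum_{j=0}^{J-1}(\Lambda_j-\Lambda_{j+1})\,\mathrm{KL}(\nu*\gamma_j\,\|\,\gamma_j)+\Lambda_J\,\mathrm{KL}(\nu\,\|\,\mathrm{Unif}(S)).$$
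3. Output a sample from the minimizer of $\mathbb E_{x\sim\nu}F_{\mathcal D}(x)+R(\nu)$.

**Theorem 4.1 (Risk bound).** Algorithm 2 is $(\varepsilon,\delta)$-DP. With $c=1/(11p\log(64q))$, its expected excess empirical risk is
$$O\Big(q^{p/2}\,\delta^{-1/q}\cdot\frac{d^{1-c}\log(2+n\varepsilon)}{n\varepsilon}\Big).$$
Its expected excess population risk is at most this bound plus $C_p\sqrt{d^{1-1/p}/n}$.

For polynomially small $\delta$, a large constant $q$ gives a polynomial saving in $d$. For smaller $\delta$, one can take $q=\log(1/\delta)$. The saving is then $d^{\Omega(1/(p\log\log(1/\delta)))}$, up to powers of $\log(1/\delta)$.

The theorem also covers analytic losses. Suppose each loss equals its Taylor series on $\mathbb B$ and $\|\nabla^kf(0;z)\|\le k!\,2^{-k}$ for all $k\ge1$. Truncating at degree $p$ costs $2^{-p}$, and dividing by $p!$ restores our normalization. So for polynomially small $\delta$, any fixed excess risk is attainable with $d^{1-\Omega(1)}/\varepsilon$ samples.

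### 4.2 Privacy analysis

It suffices to bound one moment of the score along a path between neighboring datasets.

**Lemma 4.2.** Let $(\nu_\theta)_{\theta\in[0,1]}$ be a $C^1$ path of fully supported distributions on $S$. If $\|\partial_\theta\log\nu_\theta\|_{L_q(\nu_\theta)}\le\varepsilon\delta^{1/q}$ for all $\theta$, then $\nu_1(E)\le e^\varepsilon\nu_0(E)+\delta$ for every $E$.

Let $\mathcal D'$ replace a record $z$ of $\mathcal D$ by $z'$, and put $h=f(\cdot;z')-f(\cdot;z)$. Let $\nu_\theta$ be the minimizer in Algorithm 2 for the objective $F_{\mathcal D}+\theta h/n$.

Fix $\theta$. Draw $X\sim\nu_\theta$ and an independent standard Brownian motion $W$ in $\mathbb R^d$. Set
$$Y_j=X+W_{t_j}/t_j\qquad(0\le j<J),$$
so that $Y_j\sim\nu_\theta*\gamma_j$. On functions of $(X,Y_0,\dots,Y_{J-1})$, define
$$\Pi=\mathbb E[\,\cdot\mid X],\qquad E_j=\mathbb E[\,\cdot\mid Y_0,\dots,Y_j]\quad(j<J),\qquad E_J=I.$$
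The martingale differences are $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$.

**Lemma 4.3 (Linearization).** The path $\nu_\theta$ is $C^1$ and fully supported. Its score $u=\partial_\theta\log\nu_\theta(X)$ satisfies
$$\Pi\sum_{j=0}^J\Lambda_j\Delta_ju=g,\qquad g:=-\frac{h(X)-\mathbb Eh(X)}n.\tag{1}$$

Without $\Pi$, equation (1) would be diagonal. The next lemma limits how much $\Pi$ mixes the levels, whatever the law of $X$.

**Lemma 4.4 (Almost orthogonality).** For $i\ne j$ and $v\in L_q$,
$$\|\Delta_i\Pi\Delta_jv\|_q\le8\cdot4^{-|i-j|}\,\|\Delta_jv\|_q.$$

Since the $\Lambda_j$ vary slowly, this is enough to invert (1).

**Lemma 4.5 (Inversion).** $\ \|u\|_q\le4\sum_{i=0}^J\Lambda_i^{-1}\|\Delta_ig\|_q$.

The fine levels have small $\Lambda_i$. They do no harm because the coarse levels nearly determine $h(X)$.

**Lemma 4.6.** We have $n\|\Delta_0g\|_q\le7$, and $n\|\Delta_ig\|_q\le16\,q^{p/2}b^{-(i-1)}$ for $1\le i\le J$.

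### 4.3 Quadratic losses under KL privacy

Under the weaker requirement of KL privacy [BD14], the $\sqrt d$ rate survives arbitrary constraints.

**Proposition 4.7.** For $p=2$, there is a mechanism whose output laws on neighboring datasets have KL divergence at most $\varepsilon^2$, and whose expected excess empirical risk is
$$O\Big(\frac{\sqrt{d\log(d+2)\log(2+n\varepsilon)}}{n\varepsilon}\Big).$$

## 5 Conclusion

Constraints and degeneracy raise the sample complexity of Gaussian-oracle methods from $\sqrt d$ to at least $d$. Privacy itself does not force this increase: stationarity of every fixed order is polynomially cheaper than global minimization.

The optimal exponent remains open. Proposition 4.7 suggests that it may be $1/2$ for constrained SOSPs, but our $L_q$ argument needs slowly varying coefficients and does not reach that value. It is also open whether the exponent in Theorem 3.3 can be made independent of $\ell$.

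## A Omitted proofs of Section 3

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put $\psi(x)=\chi(\|x\|^2)$. Each derivative of $\psi$ is bounded independently of $d$.

### A.1 Proof of Lemma 3.2

Taylor's theorem gives $F(x_{s+1})\le F(x_s)+rP_s(v_s)+r^{p+1}/6$. Also, $r\min_{\mathcal K_s}P_s=-\phi_F(x_s)$. Summing over $s$,
$$\frac1T\sum_{s=1}^T\mathbb E\,\phi_F(x_s)\le\frac BT+\frac{r^{p+1}}{12}+\frac{r^{p+1}}6\le\frac{r^{p+1}}3.$$
Since $\phi_F\ge0$, Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 3.3

The polynomials $v\mapsto r^{-1}\mathcal T_{x_s}f(rv;z)$ satisfy the conditions of Section 4, because $r\le1$. Use Algorithm 2 with $q=(100p\ell)^2$. Then $c=3c_*$ and $\ell/q\le c/2$, so $\delta^{-1/q}\le d^{c/2}$.

For $F_{\mathcal D}$, run each of the $T$ calls with parameters $(\varepsilon/T,\delta/T)$. Basic composition gives privacy. With $N=n\varepsilon/T$, Theorem 4.1 bounds each expected error by
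$$O\big(q^{p/2}\,T^{1/q}\,d^{1-c/2}\log(2+N)/N\big).$$
This is at most $r^p/12$ once $N\ge C'd^{1-c/3}$, for some $C'=C'(p,\ell,B,r)$. Now apply Lemma 3.2.

For $F_{\mathcal P}$, give each call a fresh batch of $\lfloor n/T\rfloor$ records and parameters $(\varepsilon,\delta)$. The batches are disjoint, so the algorithm is private. Each batch is independent of the current iterate, so the population bound of Theorem 4.1 applies. Its additional term is $O\big(C_p\sqrt{Td^{1-1/p}/n}\big)$. Since $c_*\le1/p$, both terms are at most $r^p/24$ for large enough $C$. ∎

### A.3 Proof of Theorem 3.5

**Upper bound.** At step $s$ of Algorithm 1, query $f\mapsto\sigma^{-1}(\nabla^kf(x_s))_{1\le k\le p}$, where $\sigma^2=pTd^{p-1}/(n\varepsilon)^2$. The Frobenius bound in Section 2 shows that the budget is respected.

The answer gives an estimate of $P_s$ whose expected uniform error on $\mathbb B$ is at most $\sum_k k\sqrt d\,\sigma/k!\le e\sqrt d\,\sigma$. Minimizing the estimate meets the hypothesis of Lemma 3.2 once $n\varepsilon\ge24e\sqrt{pT}\,r^{-p}d^{p/2}$.

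**Lower bound.** Let $m=\lfloor d/p\rfloor$. Write $x=(x^1,\dots,x^p)$ with $x^l\in\mathbb R^m$, ignoring leftover coordinates, and put $x^\otimes=x^1\otimes\dots\otimes x^p$. Set
$$\tau=\frac1{1000p},\qquad\zeta=\frac\tau{40p},\qquad\beta^2=200p\zeta\le1.$$
We show that the algorithm fails if $(n\varepsilon)^2\le\tau m^p/8$ and $m$ is large.

*Step 1: a code.* Let $\mathcal Q$ be the set of matrices on $\mathbb R^{m^p}$ with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\tau m^p/8$. We claim that some $V\subset(\mathbb S^{m-1})^p$ of size $\lceil e^{\zeta m}\rceil$ satisfies
$$\#\{v\in V:\langle v^\otimes,Qv^\otimes\rangle>\tau\}\le\sqrt{|V|}\qquad\text{for all }Q\in\mathcal Q.\tag{2}$$

Draw the points of $V$ independently and uniformly. For fixed $Q$, the function $v\mapsto\|Q^{1/2}v^\otimes\|_F$ is $1$-Lipschitz in each factor. Its mean is at most $\sqrt{\operatorname{tr}Q/m^p}\le\sqrt{\tau/8}$. Concentration on a product of spheres [Led01] gives
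$$\Pr[\langle v^\otimes,Qv^\otimes\rangle>\tau/2]\le e^{-(m-2)\tau/(16p)}\le e^{-2\zeta m}.$$
Hence more than $\sqrt{|V|}$ points exceed $\tau/2$ with probability at most $(|V|e^{-2\zeta m})^{\sqrt{|V|}}\le e^{-\sqrt{|V|}}$. The set $\mathcal Q$ has a Frobenius $\tau/2$-net of size $e^{\mathrm{poly}(m)}$. A union bound over this net proves (2).

*Step 2: the instance.* Let $\mathcal K=\frac r{2\sqrt p}\operatorname{conv}(V\cup\{0\})\subseteq\frac r2\mathbb B$. For a tensor $A$, define
$$f_A(x)=-\frac{a\,\psi(x)\,\langle A,x^\otimes\rangle}{\sqrt m}.$$
Choose $a=a(p)>0$ so that $f_A$ is admissible and bounded by $1$ whenever $\|A\|\le(2p+1)\sqrt m$.

The dataset consists of $n$ copies of $f_A$, where
$$A=\beta\sqrt m\,v_*^\otimes+G,$$
the point $v_*$ is uniform in $V$, and $G$ is standard Gaussian. With probability $1-o(1)$, two things hold. First, $f_A$ is admissible. Second,
$$|\langle G,w^\otimes\rangle|\le\beta\sqrt m/8\qquad\text{for all }w\in\operatorname{conv}(V\cup\{0\}).$$
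Indeed, multilinearity reduces the second statement to a maximum of $|V|^p$ standard Gaussians, and $\sqrt{2p\zeta}=\beta/10$.

On $\frac12\mathbb B$ the loss is a polynomial of degree $p$, and $\mathcal K$ has diameter at most $r$. So $\phi_{f_A}(x)=f_A(x)-\min_{\mathcal K}f_A$. Write the output as $x=\frac r{2\sqrt p}w$, and let $r\le r_p:=a\beta(2\sqrt p)^{-p}/4$. If $x$ is $(r,p)$-stationary, comparison with $v_*$ gives
$$\langle v_*^\otimes,w^\otimes\rangle\ge1-\tfrac18-\tfrac18-\tfrac14=\tfrac12.\tag{3}$$

*Step 3: the information in the answers.* Let $L_s$ be the matrix of $A\mapsto\mathcal L_sf_A$, and put
$$\Sigma_s=\Big(I+\sum_{i\le s}L_i^\top L_i\Big)^{-1},\qquad Q_s=I-\Sigma_s.$$
For an independent standard Gaussian tensor $G'$, the budget and homogeneity give
$$\operatorname{tr}Q_s\le\mathbb E_{G'}\sum_i\|L_iG'\|^2\le(n\varepsilon)^2\,\frac{\mathbb E\|G'\|^2}{(2p+1)^2m}\le(n\varepsilon)^2.$$
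So the $Q_s$ form an increasing sequence in $\mathcal Q$.

Compare our experiment with the null experiment $A=G$, in which $v_*$ is drawn but unused. Condition on $v_*$ and on the algorithm's coins, and put $\mu=\beta\sqrt m\,v_*^\otimes$. Given the earlier answers, answer $s$ is Gaussian in both experiments, with covariance $I+L_s\Sigma_{s-1}L_s^\top$. The two means differ by $L_s\Sigma_{s-1}\mu$. By the Woodbury identity, the conditional KL divergence is $\frac12\langle\mu,(Q_s-Q_{s-1})\mu\rangle$.

Stop just before answering the first query with $\langle v_*^\otimes,Q_sv_*^\otimes\rangle>\tau$. By the chain rule, the stopped experiments have KL divergence at most $\beta^2m\tau/2=\zeta m/10$.

Let $E$ be the event that this stop occurs or that (3) holds. It is determined by the stopped experiment. Under the null, the full run is independent of $v_*$. Applying (2) to the final $Q_s$ and to $w^\otimes(w^\otimes)^\top$ gives $\Pr_0[E]\le2e^{-\zeta m/2}$. By data processing,
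$$\Pr[E]\le\frac{\zeta m/10+\log2}{\log(1/\Pr_0[E])}\le\frac15+o(1).$$
So the algorithm succeeds with probability at most $1/5+o(1)$ on the random instance. On some fixed admissible instance, it therefore succeeds with probability less than $2/3$. ∎

### A.4 Proof of Theorem 3.6

By a volume bound, $\mathcal K$ contains $16^d$ points $y_j$ at mutual distances at least $r/32$. For an index set $H$, put
$$f_H(x)=-a\sum_{j\in H}\psi\big(64(x-y_j)/r\big),\qquad a=5a_pr^{p+1}.$$
The bumps do not overlap. So $f_H$ takes values in $[-a,0]$, and it is admissible if $a_p$ is small enough.

Suppose $n\le d/(2\varepsilon)$. Split the records into at most $d$ groups of size at most $\lfloor1/\varepsilon\rfloor$. Each group receives copies of $f_H$ for its own random set $H$, which contains each index independently with probability $1/8$.

Some index belongs to all these sets with probability at least $1-(1-8^{-d})^{16^d}\ge1-e^{-2}$. Therefore $\mathbb E\min_{\mathcal K}F_{\mathcal D}\le-0.86a$.

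Now fix a group with set $H$, and rerun the algorithm with that set resampled. The new output $x'$ is independent of $H$, so $\mathbb E[-f_H(x')]\le a/8$. By group privacy, the original output $x$ satisfies
$$\mathbb E[-f_H(x)]\le a\,(e/8+e\delta/\varepsilon)\le0.37a.$$
The expected excess risk is thus at least $0.49a$. The excess risk never exceeds $a$, so it is at most $a/5$ with probability less than $2/3$. Finally, $\mathcal K$ has diameter $r$, so the minimum in the theorem is the global one. ∎

## B Omitted proofs of Section 4

We use one property of the filtration. Computing covariances of Brownian motion shows that
$$(Y_k-Y_j)_{k<j}\ \text{ is independent of }\ (X,Y_j).\tag{4}$$

### B.1 Proof of Lemma 4.2

Put $P(\theta)=\nu_\theta(E)$. Hölder's inequality and the weighted AM–GM inequality give
$$P'\le\varepsilon\,\delta^{1/q}P^{1-1/q}\le\varepsilon\,(P+\delta/q).$$
Integrating, $P(1)\le e^\varepsilon P(0)+(e^\varepsilon-1)\delta/q\le e^\varepsilon P(0)+\delta$. ∎

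### B.2 Proof of Lemma 4.3

The objective is continuous and strictly convex on the simplex, so it has a unique minimizer. Suppose $\nu$ lacks full support, and move it a fraction $s$ toward the uniform distribution. The last term of $R$ falls by $\Omega(s\log(1/s))$. The other terms are finite and convex, so they rise by at most $O(s)$. Hence the minimizer has full support.

Write $\lambda_j=\Lambda_j-\Lambda_{j+1}$ for $j<J$, and $\lambda_J=\Lambda_J$. The density of $\nu*\gamma_j$ with respect to $\gamma_j$ is
$$\rho_j(y)=\sum_{x\in S}\nu(x)\exp\big(t_j\langle x,y\rangle-t_j\|x\|^2/2\big).$$
In the interior of the simplex, $R$ is smooth by dominated convergence, and its Hessian is positive definite. The implicit function theorem shows that $\nu_\theta$ is $C^1$.

The optimality condition says that
$$F_{\mathcal D}(x)+\frac{\theta h(x)}n+\sum_{j<J}\lambda_j\,\mathbb E[\log\rho_j(Y_j)\mid X=x]+\lambda_J\log\nu_\theta(x)$$
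does not depend on $x$. The law of $Y_j$ given $X$ does not depend on $\theta$. By Bayes' rule and (4),
$$\partial_\theta\log\rho_j(Y_j)=\mathbb E[u\mid Y_j]=E_ju.$$
Differentiating in $\theta$ therefore shows that $h(X)/n+\Pi\sum_{j=0}^J\lambda_jE_ju$ is constant. Since $\mathbb Eu=0$, the constant is $\mathbb Eh(X)/n$. Finally, $\sum_j\lambda_jE_j=\sum_j\Lambda_j\Delta_j$. ∎

### B.3 Proof of Lemma 4.4

Let $q'=q/(q-1)$. We first show that, for $j<k<J$ and $s\in\{q,q'\}$,
$$\|(I-E_k)\Pi E_j\|_{L_s\to L_s}\le2\sqrt q\,\varrho,\qquad\varrho:=b^{-(k-j)/2}.\tag{5}$$

Since $\varrho\sqrt{q-1}\le1$, Fact 2.1(1) gives, on Gaussian space,
$$\|(U_\varrho-U_0)w\|_q\le\|U_{\varrho\sqrt{q-1}}(w-\mathbb Ew)\|_2\le\sqrt q\,\varrho\,\|w\|_q.$$
The operator $U_\varrho-U_0$ is self-adjoint, so it obeys the same bound on $L_{q'}$.

Let $w$ be a function of $Y_0,\dots,Y_j$. By (4), $\mathbb E[w\mid X,Y_j]$ is a function of $Y_j$ alone. Replacing $w$ by it preserves $\Pi w$ and does not increase the norm. So we may assume $w=w(Y_j)$.

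By (4) again, $\hat w=\mathbb E[w\mid X,Y_k]$ is a function of $Y_k$ alone. Hence
$$\|(I-E_k)\Pi w\|_s=\|(I-E_k)(\Pi w-\hat w)\|_s\le2\|\hat w-\Pi w\|_s.$$
Given $X=x$, the vectors $Z_j=\sqrt{t_j}(Y_j-x)$ and $Z_k=\sqrt{t_k}(Y_k-x)$ are standard Gaussian with correlation $\varrho$. Writing $w_x(z)=w(x+z/\sqrt{t_j})$, we have
$$\hat w-\Pi w=\big((U_\varrho-U_0)w_x\big)(Z_k).$$
Apply the Gaussian bound for each $x$ and average the $s$-th powers. This proves (5).

Now let $k=|i-j|$, and note that $\|\Delta_i\|_{L_q\to L_q}\le2$. There are three cases.

- If $k=1$, the lemma follows because $\Pi$ is a contraction.
- If $i\ge j+2$, write $\Delta_i\Pi\Delta_j=E_i\,[(I-E_{i-1})\Pi E_j]\,\Delta_j$ and use (5) with $s=q$.
- If $j\ge i+2$, write $\Delta_i\Pi\Delta_j=\Delta_i\,[E_i\Pi(I-E_{j-1})]\,\Delta_j$. The bracket is the adjoint of an operator covered by (5) with $s=q'$.

In the last two cases, the factor multiplying $\|\Delta_jv\|_q$ is at most
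$$4\sqrt q\,(8\sqrt q)^{-(k-1)}\le4\cdot8^{-(k-1)}\le8\cdot4^{-k}.\qquad∎$$

### B.4 Proof of Lemma 4.5

The score $u$ is a function of $X$, so $u=\Pi u=\Pi\sum_j\Delta_ju$. Apply $\Delta_i$ to this identity, and subtract $\Lambda_i^{-1}\Delta_i$ applied to (1). This gives
$$\Delta_iu=\Lambda_i^{-1}\Delta_ig+\sum_{j\ne i}\big(1-1.1^{\,i-j}\big)\,\Delta_i\Pi\Delta_ju.$$
Take $L_q$ norms, use Lemma 4.4, and sum over $i$. The total coefficient of each $\|\Delta_ju\|_q$ on the right is at most
$$8\sum_{k\ge1}\big(1.1^k-1.1^{-k}\big)4^{-k}=8\Big(\frac{1.1}{2.9}-\frac1{3.4}\Big)<\frac34.$$
All these norms are finite because $S$ is finite. Rearranging,
$$\|u\|_q\le\sum_i\|\Delta_iu\|_q\le4\sum_i\Lambda_i^{-1}\|\Delta_ig\|_q.\qquad∎$$

### B.5 Proof of Lemma 4.6

On $\mathbb B$ we have $|h|\le2(e-1)$ and $\|\nabla^kh\|\le2e$ for $k\ge1$. The first bound gives $n\|\Delta_0g\|_q\le4(e-1)\le7$.

For $j<J$, define the real polynomial $\hat h_j(y)=\mathbb E\,h(y+\mathrm iZ'/\sqrt{t_j})$. Expanding at $x\in\mathbb B$,
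$$\hat h_j\big(x+Z/\sqrt{t_j}\big)-h(x)=\sum_{k=1}^p\frac{t_j^{-k/2}}{k!}\,\langle\nabla^kh(x),H_k(Z)\rangle.$$
By Fact 2.1(3), and since $t_j\le d$, the second moment of this expression is at most
$$4e^2\sum_{k=1}^p\frac{d^{k-1}}{k!\,t_j^k}\le4e^2(e-1)\frac{d^{p-1}}{t_j^p}\le64\,b^{-jp}.$$
Fact 2.1(2), applied for each $x$, gives $\|h(X)-\hat h_j(Y_j)\|_q\le8q^{p/2}b^{-j}$. For $i\ge1$, the operator $\Delta_i$ annihilates both constants and $\hat h_{i-1}(Y_{i-1})$. Its norm is at most $2$, and the claim follows. ∎

### B.6 Proof of Theorem 4.1

**Privacy.** Lemmas 4.5 and 4.6, together with $b\ge128$ and $q^{p/2}\ge2$, give
$$\|u\|_q\le\frac4{n\lambda}\Big(7+16q^{p/2}\sum_{i\ge1}1.1^i\,b^{-(i-1)}\Big)\le\frac{88\,q^{p/2}}{n\lambda}\le\varepsilon\delta^{1/q}.$$
This holds for every $\theta$ and every ordered pair of neighboring datasets. Lemma 4.2 gives $(\varepsilon,\delta)$-DP.

**Empirical risk.** The losses are $e$-Lipschitz on $\mathbb B$, so some $x^*\in S$ has excess risk at most $e\eta$. Compare the minimizer with the point mass at $x^*$. Since $R\ge0$, the expected excess risk is at most
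$$e\eta+\frac12\sum_{j<J}\Lambda_jt_j+\Lambda_J\log|S|\le e\eta+\Lambda_J\,d\,\big(1.1+\log(3/\eta)\big).$$
Here we used $t_{J-1}\le d$ and the fact that $\Lambda_jt_j$ at least doubles with $j$. Since $b^J>d^{1/p}$ and $\log1.1>1/11$, we have $\Lambda_J\le\lambda d^{-c}$. Substituting $\lambda$ and $\eta$ gives the stated bound.

**Population risk.** Since $\mathbb E\min_{\mathcal K}F_{\mathcal D}\le\min_{\mathcal K}F_{\mathcal P}$, the additional error is at most
$$\mathbb E\sup_{\mathbb B}|F_{\mathcal P}-F_{\mathcal D}|\le\sum_{k=1}^p\frac1{k!}\,\mathbb E\big\|\nabla^kF_{\mathcal P}(0)-\nabla^kF_{\mathcal D}(0)\big\|.$$
Symmetrization and Fact 2.2 bound this by $C_p\sqrt{d^{1-1/p}/n}$. ∎

### B.7 Proof of Proposition 4.7

Lift $x$ to the unit vector $\tilde x=(1,x,\sqrt{1-\|x\|^2})/\sqrt2$, and put $\Sigma(\nu)=\mathbb E_\nu\,\tilde x\tilde x^\top$. In Algorithm 2, replace $R$ by
$$\lambda'\operatorname{tr}\big(\Sigma(\nu)\log\Sigma(\nu)\big)+\lambda''\,\mathrm{KL}(\nu\,\|\,\mathrm{Unif}(S)).$$

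Let $\nu,\nu'$ be the minimizers for neighboring datasets, and let $D$ be the trace norm of $\Sigma(\nu)-\Sigma(\nu')$. We can write $h(x)=\tilde x^\top M\tilde x$ with $\|M\|\le4$. Adding the two optimality conditions and using the quantum Pinsker inequality,
$$\lambda'D^2+\lambda''\big(\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|\nu)\big)\le4D/n.$$
Maximizing $4D/n-\lambda'D^2$ over $D$ shows that each divergence is at most $4/(\lambda'\lambda''n^2)$.

The expected excess risk is at most $e\eta+\lambda'\log(d+2)+\lambda''d\log(3/\eta)$. Balancing the last two terms subject to $\lambda'\lambda''=4/(n\varepsilon)^2$ proves the claim. ∎
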